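# A Short Proof of the Sample Complexity Bound for Adversarial Multi-Source PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives several datasets drawn from one distribution, after an adversary has rewritten fewer than half of them. Konstantinov, Frantar, Alistarh and Lampert (2020) showed that every hypothesis class with the uniform convergence property remains learnable in this situation. Their finite-sample bound comes from comparing the datasets pairwise and filtering out the suspicious ones. We prove the same bound, with the same constants and for both of their adversaries, without deciding which datasets to trust. For each hypothesis, we clip its empirical risks around their median and take the average. After a union bound, the analysis consists of observing that three intervals are nested.

## 1. Introduction

Training data is often pooled from many contributors, not all of whom can be trusted. If an adversary may corrupt a constant fraction of a single training set, then in general no amount of data lets a learner approach the optimal risk (Kearns & Li, 1993). Konstantinov et al. (2020) showed that this obstacle disappears when the data arrives from separate sources and most sources are left intact. Their main theorem bounds the excess risk by two terms: the error of learning from all the clean data, and the error of learning from one source multiplied by the corrupted fraction.

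Their proof constructs a set of sources that is safe for all hypotheses simultaneously. This takes a distance between datasets, a voting rule, and separate arguments about the clean and the corrupted sources that pass the vote.

Our starting point is that the theorem does not need such a set. *It is enough to estimate the risk of each hypothesis separately, and that is a problem about points on the real line.* If most of the points are within $r$ of the true risk, then so is their median. Clipping at distance $2r$ from the median therefore leaves those points unchanged and brings all others within $3r$ of the true risk.

*This observation proves the full theorem (Theorem 1).* The complete proof is in Section 4.3 and invokes no outside result. We also record two variations, neither of which is used in that proof. One gives a rate linear in the corrupted fraction against the stronger adversary (Proposition 2). The other gives a learner that needs neither the convergence rate nor the confidence level (Proposition 3).

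## 2. Related work

The model and Theorem 1 are due to Konstantinov et al. (2020), and theirs is the only earlier proof of the theorem that we know. We keep their concentration events, their use of a clean majority, and the standard final step from uniform approximation to excess risk. We replace the construction and analysis of their filter.

Iofinova et al. (2021) extend pairwise filtering to fair learning. Jain & Orlitsky (2020) also select a subcollection of the sources, using medians of per-source estimates. They obtain nearly optimal rates for VC classes when there are sufficiently many sources and the corrupted fraction is at most $0.4$. Theorem 1 allows an arbitrary loss, a data-dependent convergence rate, any number of sources and any corrupted fraction below $1/2$.

The scalar estimator we use is known. Its closest relative is the Winsorized mean of Levy et al. (2021), who build on Smith (2011). They clip values with concentration radius $\tau$ to an interval of length $4\tau$ located by an approximate median, in order to obtain user-level differential privacy. Our estimator is essentially theirs without the privacy noise. Clipping around a robust centre also appears in Byzantine-robust optimization (Karimireddy et al., 2021) and in voting (Allouah et al., 2022).

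Learning with a robust substitute for the empirical risk is likewise an established approach (Lecué & Lerasle, 2017; Minsker & Mathieu, 2019; Oliveira & Resende, 2023). Clipping at order statistics, as in Proposition 3, is classical Winsorization; Lugosi & Mendelson (2019) analyse a version of it under adversarial contamination. Our contribution is to show that these elementary devices give Theorem 1 exactly.

## 3. Preliminaries

We recall the setting of Konstantinov et al. (2020).

### 3.1 Notation and background

Fix a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, a loss $\ell:\mathcal Y\times\mathcal Y\to\mathbb R$ and a class $\mathcal H$ of functions $\mathcal X\to\mathcal Y$. The risk of $h\in\mathcal H$ and its empirical risk on a sample $T$ are

$$
\mathcal R(h)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(h(x),y),
\qquad
\widehat{\mathcal R}_T(h)=\frac1{|T|}\sum_{(x,y)\in T}\ell(h(x),y).
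$$

Samples and their unions are counted with multiplicity. As in the original paper, minima over $\mathcal H$ are taken to be attained. Appendix C shows that we need no more attainment than that paper does.

**Definition 1 (Uniform convergence).** The class $\mathcal H$ has the *uniform convergence property with rate $s$* if, for every $\mathcal D$, $n$ and $\delta\in(0,1)$, a sample $T\sim\mathcal D^n$ satisfies

$$
\sup_{h\in\mathcal H}\big|\widehat{\mathcal R}_T(h)-\mathcal R(h)\big|\le s(n,\delta,T)
\tag{1}
$$

with probability at least $1-\delta$, and if $s(n,\delta,T_n)\to0$ along every sequence of samples with $|T_n|=n$.

The *median* of $N$ numbers is the $\lceil N/2\rceil$-th smallest. Any interval containing more than half of the numbers contains the median, because at most half of them lie strictly on either side of it. To *clip* $x$ to $[a,b]$ is to replace it by

$$
\operatorname{clip}(x;a,b)=\max\{a,\min\{x,b\}\}.
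$$

### 3.2 Robust multi-source learning

Let $S'=(S'_1,\dots,S'_N)$ consist of $N$ independent samples from $\mathcal D^m$. An *adversary* $\mathcal A$ is a function that maps $S'$ to another collection $S=(S_1,\dots,S_N)$ of $N$ datasets of size $m$. It may depend on $\mathcal D$ and on the learner. A *learner* $\mathcal L$ sees only $S$ and returns a hypothesis in $\mathcal H$.

**Definition 2 (Adversaries).** A *fixed-set adversary with preserved set* $G\subseteq[N]$ always leaves $S_i=S'_i$ for $i\in G$. A *flexible-set adversary with preserved size* $k$ does so for some set $G$ of size $k$, which may depend on $S'$.

In both cases we write $k=|G|$ and $\alpha=(N-k)/N$. We abbreviate $S_G=\bigcup_{i\in G}S_i$ and $\widehat{\mathcal R}_i=\widehat{\mathcal R}_{S_i}$.

## 4. Sample Complexity of Learning with Clipped Risks

We first state the theorem and the learner, then discuss rates, and finally give the proof.

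### 4.1 Main result

**Theorem 1** (Konstantinov et al., 2020, Theorem 1). *Let $N,m,k\in\mathbb N$ with $N/2<k\le N$, let $\delta\in(0,1)$, and let $\mathcal H$ have the uniform convergence property with rate $s$. There is a learner $\mathcal L$, not depending on $k$, for which both of the following hold.*

*(a) Fix $G\subseteq[N]$ of size $k$. With probability at least $1-\delta$ over $S'$, simultaneously for all fixed-set adversaries with preserved set $G$,*

$$
\mathcal R(\mathcal L(S))-\min_{h\in\mathcal H}\mathcal R(h)
\le 2s\Big(km,\frac\delta2,S_G\Big)+6\alpha\max_{i\in[N]}s\Big(m,\frac\delta{2N},S_i\Big).
$$

*(b) With probability at least $1-\delta$ over $S'$, simultaneously for all flexible-set adversaries with preserved size $k$,*

$$
\mathcal R(\mathcal L(S))-\min_{h\in\mathcal H}\mathcal R(h)
\le 2s\Big(km,\frac\delta{2\binom Nk},S_G\Big)+6\alpha\max_{i\in[N]}s\Big(m,\frac\delta{2N},S_i\Big).
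$$

*In both parts, $S=\mathcal A(S')$ and $G$ is the set that $\mathcal A$ preserves.*

**The learner.** Let $r=\max_{i\in[N]}s(m,\frac\delta{2N},S_i)$, and let $M(h)$ be the median of $\widehat{\mathcal R}_1(h),\dots,\widehat{\mathcal R}_N(h)$. The learner returns a minimizer $\hat h\in\mathcal H$ of the *clipped risk*

$$
\widetilde{\mathcal R}(h)=\frac1N\sum_{i=1}^N\operatorname{clip}\big(\widehat{\mathcal R}_i(h);\,M(h)-2r,\,M(h)+2r\big).
\tag{2}
$$

Like the original learner, it uses only $S$, $s$ and $\delta$, and it ignores the order of the sources.

### 4.2 Rates of convergence

For rates $s$ of the usual order $n^{-1/2}$, part (a) gives excess risk $\widetilde{\mathcal O}(1/\sqrt{km}+\alpha/\sqrt m)$. From part (b), Konstantinov et al. derive a rate with $\alpha^{1/4}$ in place of $\alpha$. They suggest in a footnote that this loss comes from the proof. It can indeed be avoided, by comparing the clipped risk with the empirical risk on the whole original sample.

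**Proposition 2.** *In the setting of Theorem 1, let $r'=\max_{i\in[N]} s(m,\frac\delta{2N},S'_i)$. With probability at least $1-\delta$, simultaneously for all flexible-set adversaries with preserved size $k$, the minimizer of (2) satisfies*

$$
\mathcal R(\hat h)-\min_{h\in\mathcal H}\mathcal R(h)\le 2s\Big(Nm,\frac\delta2,S'_{[N]}\Big)+\alpha(6r+2r').
$$

The proof is in Appendix A. As an example, take binary classification with the zero-one loss and VC dimension $d\ge1$. Then (1) holds with $s=C\sqrt{(d+\log(1/\delta))/n}$ for a universal constant $C$ (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8). The excess risk against either adversary is therefore

$$
\mathcal O\left(\sqrt{\frac{d+\log(1/\delta)}{Nm}}+\alpha\sqrt{\frac{d+\log(N/\delta)}{m}}\right).
$$

### 4.3 Proof of Theorem 1

We prove both parts together. Before the data is drawn, there are $B$ candidates for the preserved set, where $B=1$ in (a) and $B=\binom Nk$ in (b). Write $\sigma=s(km,\frac\delta{2B},S_G)$, so that the claimed bound is $2\sigma+6\alpha r$.

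**Step 1: union bound.** Apply (1) to each $S'_i$ with failure probability $\frac\delta{2N}$, and to the pooled original data of each candidate set with failure probability $\frac\delta{2B}$. With probability at least $1-\delta$, all these inequalities hold. This event depends only on $S'$. Since $S_i=S'_i$ for $i\in G$, it implies, for every adversary and every $h$,

$$
\big|\widehat{\mathcal R}_i(h)-\mathcal R(h)\big|\le r\quad(i\in G),
\qquad
\Big|\frac1k\sum_{i\in G}\widehat{\mathcal R}_i(h)-\mathcal R(h)\Big|\le\sigma .
\tag{3}
$$

**Step 2: nested intervals.** Fix $h$ and put $\mu=\mathcal R(h)$. By (3), more than half of the values $\widehat{\mathcal R}_i(h)$ lie in $[\mu-r,\mu+r]$, so their median $M$ does too. Hence

$$
[\mu-r,\ \mu+r]\ \subseteq\ [M-2r,\ M+2r]\ \subseteq\ [\mu-3r,\ \mu+3r].
\tag{4}
$$

By the first inclusion, clipping does not change the $k$ terms of (2) with $i\in G$. By the second, each of the other $N-k$ terms is within $3r$ of $\mu$. Therefore

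$$
\big|\widetilde{\mathcal R}(h)-\mathcal R(h)\big|\le\frac{k\sigma+3(N-k)r}{N}\le\sigma+3\alpha r=:\varepsilon .
$$

Since this holds for all hypotheses and $\hat h$ minimizes $\widetilde{\mathcal R}$, every $h\in\mathcal H$ satisfies

$$
\mathcal R(\hat h)\le\widetilde{\mathcal R}(\hat h)+\varepsilon\le\widetilde{\mathcal R}(h)+\varepsilon\le\mathcal R(h)+2\varepsilon .
\tag{5}
$$

This proves the theorem. $\qquad\blacksquare$

**Comparison to the original proof.** Both proofs begin with Step 1 and end with (5). Between these points, the original proof does the following:

1. It introduces the discrepancy distance and a filter that votes over all pairs of sources.
2. It shows that the clean sources are pairwise close, so that they all pass the filter.
3. It assigns a clean neighbour to each accepted corrupted source and transfers that neighbour's guarantee.
4. It bounds an average over a set of sources whose size depends on the adversary.

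Here the inclusions (4) replace the first three items, and the average always has $N$ terms. A source may be clipped for one hypothesis and left alone for another, since nothing in (5) requires these decisions to agree.

## 5. Requirements and Limits of the Argument

We now ask which inputs the learner needs, and whether treating the hypotheses separately costs anything in the constant.

### 5.1 What must the learner know?

The learner (2) uses $s$ and $\delta$ but not $k$. This can be reversed. For each $h$, let $W(h)$ be the average of the $N$ values $\widehat{\mathcal R}_i(h)$ after clipping them to the interval from their $(N-k+1)$-th smallest to their $k$-th smallest.

**Proposition 3.** *A minimizer of $W$ satisfies both parts of Theorem 1 for every $\delta\in(0,1)$ and every valid rate $s$, with $\max_{i\in[N]}$ replaced by $\max_{i\in G}$.*

The proof is in Appendix B. Thus, when $k$ is given, the learner can be chosen before $\delta$, and the bound does not involve the corrupted data.

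Every adversary with $\alpha<1/2$ is also a flexible-set adversary with preserved size $\lfloor N/2\rfloor+1$. Using this value of $k$ gives a single learner that depends on none of $\alpha$, $\delta$ and $s$. For fixed $N$, its excess risk bound tends to zero as $m\to\infty$. This recovers multi-source PAC-learnability (Konstantinov et al., 2020, Corollary 1).

### 5.2 Can the constant be improved?

No deterministic rule can guarantee a constant smaller than $6$ on the basis of (3) alone. Take $N=3$, $k=2$, $r=1$ and $\sigma=0$, and two hypotheses whose empirical risks on the three sources are $(0,2,4)$ and $(4,2,0)$.

Then (3) holds with $G=\{1,2\}$ and true risks $1$ and $3$. It also holds with $G=\{2,3\}$ and true risks $3$ and $1$. Whichever hypothesis is returned, its excess risk is $2=6\alpha r$ in one of the two cases. This example limits what can be deduced from (3); it is not a statistical lower bound.

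## 6. Conclusion

The sample complexity bound for adversarial multi-source PAC learning follows from a union bound and one property of the median. Clipping the empirical risks of each hypothesis makes it unnecessary to compare datasets or to identify trustworthy ones. Like the original result, ours is purely statistical. The clipped risk need not be convex even for a convex loss, and we make no claim about the cost of minimizing it.

## A. Proof of Proposition 2

Apply (1) to each $S'_i$ with failure probability $\frac\delta{2N}$, and to $S'_{[N]}$ with failure probability $\frac\delta2$. With probability at least $1-\delta$, all these inequalities hold. They imply the first half of (3), and hence (4).

Fix $h$. For $i\in G$, the $i$-th term of (2) equals $\widehat{\mathcal R}_{S'_i}(h)$. For $i\notin G$, that term is within $3r$ of $\mathcal R(h)$, while $\widehat{\mathcal R}_{S'_i}(h)$ is within $r'$ of $\mathcal R(h)$. Averaging over $i$ gives

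$$
\big|\widetilde{\mathcal R}(h)-\widehat{\mathcal R}_{S'_{[N]}}(h)\big|\le\alpha(3r+r').
$$

So (5) holds with $\varepsilon=s(Nm,\frac\delta2,S'_{[N]})+\alpha(3r+r')$. $\qquad\blacksquare$

## B. Proof of Proposition 3

On the event of Step 1, (3) also holds with $\rho=\max_{i\in G}s(m,\frac\delta{2N},S_i)$ in place of $r$. Fix $h$. Write $\mu=\mathcal R(h)$, $b=N-k$ and $x_i=\widehat{\mathcal R}_i(h)$, and let $y_i$ be the clipped value of $x_i$ in $W(h)$.

The clipping interval runs from the $(b+1)$-th smallest to the $(b+1)$-th largest of the $x_i$, and it is nonempty because $2b<N$. At most $b$ of the $x_i$ lie outside $[\mu-\rho,\mu+\rho]$. Hence both endpoints, and so all the $y_i$, lie inside that interval. Now decompose

$$
N\big(W(h)-\mu\big)=\sum_{i\in G}(x_i-\mu)+\sum_{i\in G}(y_i-x_i)+\sum_{i\notin G}(y_i-\mu).
$$

In absolute value, the first sum is at most $k\sigma$ and the third is at most $b\rho$. Clipping raises at most $b$ values and lowers at most $b$ values, and it moves each value with $i\in G$ by at most $2\rho$. The second sum therefore lies in $[-2b\rho,2b\rho]$.

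It follows that $|W(h)-\mathcal R(h)|\le\sigma+3\alpha\rho$ for every $h$, and (5) applies with $W$ in place of $\widetilde{\mathcal R}$. $\qquad\blacksquare$

## C. Existence of minimizers

If the loss takes finitely many values, then so does $\widetilde{\mathcal R}$, and a minimizer exists. In general, minimizing $\widetilde{\mathcal R}$ to within $\eta$ adds $\eta$ to the right-hand side of (5).

The original proof assumes that ordinary empirical risk minimizers exist, and this assumption alone also gives the exact bound from (4). Discard each source that is clipped for some $h$, and minimize the pooled empirical risk of the $n$ remaining sources, returning any hypothesis if $n=0$.

On the event of Step 1, (4) shows that every source in $G$ remains and that all remaining empirical risks are within $3r$ of the true risks. Since $k\le n\le N$, the pooled empirical risk is uniformly within

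$$
\frac{k\sigma+3(n-k)r}{n}\le\sigma+3\alpha r
$$

of $\mathcal R$, and (5) applies.
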